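# Trading Binary Variables for Constraints in Logarithmic Formulations of Disjunctive Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Vielma and Nemhauser modeled SOS1 and SOS2 constraints with $n$ alternatives using $\lceil\log_2 n\rceil$ binary variables and twice as many extra constraints. We study how far the second number can be reduced. When the continuous variables sum to one, as they do for piecewise linear functions, two extra inequalities suffice for SOS1, four for SOS2 and ten for the Union Jack triangulation of a square. These formulations have $O(2^{\log^* n}\log n)$ binary variables and large coefficients. The additional binary variables cannot all be avoided. For any irredundant union of $n$ faces of a simplex, a formulation with $\log_2 n+r$ binary variables and $m$ constraints linking them to the continuous variables satisfies $\log n=O((r+1)m^2\log^2(2m))$, and $m=\Omega(\log n)$ if $r$ is bounded. The proof also improves the exponent in an inequality of Fox, Kwan and Spink from exponentially to polynomially small in the dimension. Finally, suppose that the variables sum to at most one and that no continuous variables are added. Then SOS1 and SOS2 constraints with $n=2^k$ need $2k$ extra inequalities if only $k$ binary variables are used, while the minimum over all numbers of binary variables is $\log_2 n+O(\log\log n)$.

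## 1 Introduction

A disjunction over continuous variables can often be written as a mixed integer program (MIP) with far fewer binary variables and constraints than it has alternatives. Vielma and Nemhauser [16] obtained formulations with $\lceil\log_2 n\rceil$ binary variables and $2\lceil\log_2 n\rceil$ extra constraints for SOS1 and SOS2 constraints with $n$ alternatives. They obtained similar formulations for piecewise linear functions on the Union Jack triangulation.

The number of binary variables in these SOS formulations is optimal [8, Proposition 1]. The number of constraints is known to be optimal for SOS2 within the class of embedding formulations, which assign one binary vector to each alternative and take the convex hull [15, Proposition 3]. Huchette and Vielma [7] reached four inequalities for SOS2 by leaving the MIP framework: their control variables range over a set with holes, which requires a customized branching scheme. We know of no earlier binary formulation of SOS2 with $o(\log n)$ extra constraints.

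We show that if the continuous variables sum to one, then an ordinary binary formulation of SOS2 needs only four extra inequalities. The number of binary variables grows by a factor $O(2^{\log^* n})$, where $\log^* n$ is the number of times $\log_2$ must be applied to $n$ to reach at most one. Among formulations without auxiliary continuous variables, four is optimal for $n\ge6$. The coefficients are large, so this is a result on formulation size, and we claim no computational advantage.

We then show that some growth in the number of binary variables is necessary. For every irredundant union of $n$ faces of a simplex, a formulation with $\log_2 n+O(1)$ binary variables has $\Omega(\log n)$ constraints. One with $m$ constraints has at least $(1+\Omega(1/(m\log 2m)^2))\log_2 n-1$ binary variables.

These bounds come from counting subset sums in convex position in $\mathbb R^m$, a question that also arises for shadows of 0/1-polytopes [10]. The closest earlier estimate we know is due to Fox, Kwan and Spink [3, Theorem 1.9(2)]; see also [5]. It states that a random signed sum whose largest atom is $\rho$ falls in a set in convex position with probability $O_m(\rho^{1/(m2^{m-1})})$. We improve the exponent to $\Omega(1/(m\log 2m)^2)$.

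Section 2 constructs the formulations and Section 3 shows when their number of constraints is optimal. Section 4 proves the trade-off with the number of binary variables. Section 5 treats variables that sum to at most one, and Section 6 lists what remains open. Logarithms are to base two.

## 2 Modeling with a Constant Number of Extra Constraints

For a finite set $J$, let the *ground set* $\Gamma$ be one of

$$\Delta^J=\Big\{\lambda\in\mathbb R_+^J:\sum_j\lambda_j\le1\Big\},\qquad \Delta_1^J=\Big\{\lambda\in\mathbb R_+^J:\sum_j\lambda_j=1\Big\}.$$

The general theory in [16] uses $\Delta^J$, and its models of piecewise linear functions use $\Delta_1^J$. We consider the constraint

$$\lambda\in\bigcup_{i=1}^n Q(S_i),\qquad Q(S)=\{\lambda\in\Gamma:\lambda_j=0\ \ \forall j\notin S\}.\tag{1}$$

Throughout, $n\ge2$ and the sets $S_i$ cover $J$. We also assume that they are *irredundant*, meaning that none contains another. SOS1 is the case $S_i=\{i\}$ and SOS2 is the case $S_i=\{i-1,i\}$.

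Except in Section 4, a *formulation* is a system

$$\lambda\in\Gamma,\qquad A\lambda+Cx\le b,\qquad x\in\{0,1\}^k\tag{2}$$

whose projection onto $\lambda$ is (1). It has no auxiliary continuous variables. Its *extra constraints* are the $m$ rows of $A\lambda+Cx\le b$, so an equation counts twice.

We encode the alternatives by points $(z,z^2)$ of a parabola, as in [7]. The main task is to force the binary variables onto the parabola cheaply. The following lemma does this by a recursion on moduli of logarithmic length, in the spirit of fast multiplication [4], followed by the classical aggregation of integer equations [1].

**Lemma 1** *For every $L\ge1$ there is an affine function $E$ of $O(2^{\log^*L}L)$ binary variables, with integer coefficients of $O(2^{\log^*L}L)$ bits, that has the following property. The variables include the $L$ binary digits of an integer $z$ and the $2L$ binary digits of an integer $y$. On the solutions of $E=0$, the pair $(z,y)$ takes exactly the values $(j,j^2)$ with $0\le j<2^L$.*

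*Proof* We first allow a system of integer equations $E_1=\dots=E_g=0$. Let $B_i$ be one plus the sum of the absolute values of the coefficients of $E_i$, including its constant term. The *cost* of the system is its number of variables plus $\sum_i\log B_i$. Let $s(L)$ be the minimum cost of a system with the required solutions. It is finite because we may use one variable for each $j$.

For large $L$, take the shortest initial segment of the primes whose product is at least $4^L$. By Chebyshev's estimates it has $O(L/\log L)$ members, each of size $O(L)$. With $L_p=\lceil\log p\rceil$ we therefore have
$$\sum_pL_p\le2L+O(L/\log L).$$
For each $p$, take a copy of an optimal system for $L_p$, with integers $(z^{(p)},y^{(p)})$. Writing $z_i,y_i$ for the digits of $z,y$, add the equations

$$\sum_i(2^i\bmod p)\,z_i-z^{(p)}=p\,q_p,\qquad \sum_i(2^i\bmod p)\,y_i-y^{(p)}=p\,q'_p.$$

Here $q_p,q'_p$ are shifted binary expansions with $O(\log L)$ digits whose ranges include $[-2L-p,\,2L+p]$.

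Every solution has $y\equiv z^2$ modulo each $p$. Both numbers lie in $[0,4^L)$, so $y=z^2$. Conversely, $(z,z^2)$ extends to a solution with $z^{(p)}=z\bmod p$. The new equations and quotients cost $O(\log L)$ per prime, so
$$s(L)\le\sum_ps(L_p)+O(L).$$

Put $f(L)=s(L)/L$, and let $L'$ be the $L_p$ with the largest value of $f$. For an absolute constant $\kappa$ and all $L$ above a large constant $L_0$,

$$f(L)+\kappa\le\Big(2+\frac{\kappa}{\log L}\Big)\big(f(L')+\kappa\big),\qquad L'\le\log L+\kappa\le\sqrt L.$$

Iterate until the argument is at most $L_0$. This takes at most $\log^*L+O(1)$ steps, because $L\le2\cdot2^T$ implies $L'\le2T$ when $T\ge\kappa+1$. The terms $1/\log L$ at least double at each step, so their sum is bounded. Hence $f(L)=O(2^{\log^*L})$.

Finally, let $E=\sum_iB_1\cdots B_{i-1}E_i$. If $E=0$ and $i$ is the first index with $E_i\ne0$, then $B_i$ divides $E_i$, although $|E_i|<B_i$. Thus $E=0$ is equivalent to the system. Its coefficients have absolute value at most $\prod_iB_i\le2^{s(L)}$. □

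**Theorem 1** *Let $\Gamma=\Delta_1^J$. Suppose that the sets $S_i$ can be divided into $\chi\le n$ classes, each consisting of pairwise disjoint sets. Then (1) has a formulation with $2\chi$ extra constraints, $\chi+O(2^{\log^*n}\log n)$ binary variables, and integer coefficients of $O(2^{\log^*n}\log n)$ bits.*

*Proof* Apply Lemma 1 with $L=\lceil\log n\rceil$ and put $N=2^L$. Add binary variables $s_1,\dots,s_\chi$ and aggregate the equation $\sum_cs_c=1$ into $E$ as above.

Number the sets of each class by distinct integers in $[0,N)$. Let $a_{cj}$ be the number of the set of class $c$ containing $j$, with $a_{cj}=N$ if there is none. For every class $c$ and both signs $\varepsilon=\pm1$, impose

$$\sum_{j\in J}\big(a_{cj}^2+2\varepsilon Na_{cj}\big)\lambda_j\le y+2\varepsilon Nz+10\varepsilon N^2E+5N^2(1-s_c).\tag{3}$$

The left side lies in $[-N^2,3N^2]$, and always $0\le z<N$ and $0\le y<N^2$. If $E\ne0$, one sign has $\varepsilon E\le-1$, which makes the right side at most $-2N^2$. So feasibility forces $E=0$. Then $y=z^2$ and exactly one $s_c$ equals one.

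If $s_c=0$, the right side is at least $3N^2$ and both inequalities hold. If $s_c=1$, add them with the positive weights $(N-\varepsilon z)/(2N)$. Since $\sum_j\lambda_j=1$, the result is
$$\sum_j(a_{cj}-z)^2\lambda_j\le0.$$
Hence class $c$ has a set numbered $z$ and $\lambda$ is supported on it. Conversely, every $\lambda$ supported on that set satisfies both inequalities with equality. All choices of $c$ and $z$ occur among the solutions of $E=0$. □

*Example 1* For SOS2 with $n=8$, each of the two classes has four sets, so $N=4$ is enough. Take
$$(a_{1j})_{j=0}^8=(0,0,1,1,2,2,3,3,4),\qquad (a_{2j})_{j=0}^8=(4,0,0,1,1,2,2,3,3).$$
In place of Lemma 1 we can use $z=x_1+2x_2$, $y=x_1+4x_2+4x_3$ and $E=x_1+x_2-2x_3-x_4$. With $s_1=x_5$ and $s_2=1-x_5$, system (3) has five binary variables and four extra constraints. The formulation in [16] has three and six.

**Corollary 1** *On $\Delta_1^J$, SOS1 and SOS2 have formulations with two and four extra constraints, respectively, and $O(2^{\log^*n}\log n)$ binary variables. For even $W$, the Union Jack triangulation of $[0,W]^d$ has a formulation on $\Delta_1^J$ with $d(d+3)$ extra constraints and $O(d\,2^{\log^*W}\log W+d^2)$ binary variables.*

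*Proof* For SOS1 take $\chi=1$. For SOS2 divide the sets according to the parity of $i$.

For the triangulation, $J=\{0,\dots,W\}^d$. By [16, Section 4], it suffices to impose SOS2 on each of the $d$ marginal vectors $(\sum_{v:v_l=j}\lambda_v)_{j=0}^W$ and to add inequalities (20) of that paper. The latter use one binary variable and two inequalities for each pair of coordinates. The total is $4d+d(d-1)$ inequalities. □

The LP relaxations of these formulations project onto $\Delta_1^J$, which is the convex hull of (1). They therefore have the tightness property of [16, Theorem 5]. We do not claim that the vertices of the relaxations are integral.

## 3 Tight Rows and the Minimum Number of Extra Constraints

To bound $m$ from below, we examine the rows that are tight at a generic point of each alternative. Let $e^j$ be the unit vectors and $A_\rho$ the rows of $A$.

**Lemma 2** *For either ground set, any formulation (2) and each $i$, there is a feasible $(\lambda^i,x^i)$ with $\lambda^i$ in the relative interior of $Q(S_i)$ whose set $T_i$ of tight rows has the following properties.*

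1. *For $\rho\in T_i$, the function $A_\rho\lambda$ is constant on $Q(S_i)$.*
2. *For every vertex $v$ of $Q(S_i)$ and every $j\notin S_i$, some $\rho\in T_i$ has $A_\rho e^j>A_\rho v$.*

*Proof* For each $x$, a row that is not constant on $Q(S_i)$ is tight only on a lower-dimensional subset of it. Choose $\lambda^i$ outside these finitely many subsets. This gives the first property.

If the second failed, $(\lambda^i+\eta(e^j-v),x^i)$ would be feasible for small $\eta>0$. Its support would strictly contain $S_i$, contradicting irredundancy. □

**Theorem 2** *For either ground set, if $D$ of the faces $Q(S_i)$ share a vertex, then every formulation (2) has $\binom m{\lfloor m/2\rfloor}\ge D$. On $\Delta_1^J$, every formulation (2) of SOS1 has $m\ge2$, and every formulation (2) of SOS2 with $n\ge6$ has $m\ge4$.*

*Proof* Let $Q(S_i)$ and $Q(S_l)$ share the vertex $v$, and choose $j\in S_l\setminus S_i$. Lemma 2 gives a row of $T_i$ that is not constant on $Q(S_l)$, so $T_i\not\subseteq T_l$. The $D$ sets $T_i$ thus form an antichain. By Sperner's theorem [14], such an antichain has at most $\binom m{\lfloor m/2\rfloor}$ members.

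For SOS1 with one row, Lemma 2 would make every coefficient of that row its unique minimum.

For SOS2, let $2\le i\le n-1$. Lemma 2 for $S_{i-1}$ gives a row with $A_\rho e^i>A_\rho e^{i-1}$, and for $S_{i+1}$ it gives a row with the opposite inequality. Neither belongs to $T_i$. If $m\le3$, then $T_i$ consists of one row, whose smallest coefficients occur exactly at $i-1$ and $i$. Different $i$ need different rows, so $n-2\le3$. □

For sets of bounded size, it follows that boundedly many extra constraints suffice exactly when boundedly many alternatives meet at any vertex.

**Corollary 2** *Let $\Gamma=\Delta_1^J$ and $|S_i|\le s$ for all $i$. Let $D$ be the largest number of sets containing one index. The minimum number of extra constraints in (2) lies between $\log D$ and $2sD$.*

*Proof* The lower bound follows from Theorem 2. Each set meets at most $s(D-1)$ others, so greedy coloring gives $\chi\le sD$ in Theorem 1. □

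## 4 Convex Position and Formulations with Few Binary Variables

In this section we allow either ground set and any number of auxiliary continuous variables. We count only *linking constraints*, which are the equations or inequalities containing both a continuous and a binary variable.

A set is in *convex position* if none of its points lies in the convex hull of the others. The following lemma adapts the necessity of convex position in [7, Proposition 2] to the linking constraints.

**Lemma 3** *Suppose that (1) has a formulation with $k$ binary variables and $m$ linking constraints, and let $C\in\mathbb R^{m\times k}$ be the matrix of the binary variables in these constraints. Then there are $x^1,\dots,x^n\in\{0,1\}^k$ such that the points $Cx^i$ are distinct and in convex position.*

*Proof* Choose feasible solutions $(\xi^i,x^i)$, where $\xi^i$ collects the continuous variables and its $\lambda$ part has support $S_i$. Suppose that $Cx^i=\sum_{l\ne i}\alpha_lCx^l$ is a convex combination. Then
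$$\Big(\tfrac12\xi^i+\tfrac12\sum_{l\ne i}\alpha_l\xi^l,\ x^i\Big)$$
satisfies the linking, the purely continuous and the purely binary constraints. The support of its $\lambda$ part contains $S_i\cup S_l$ for some $l\neq i$, contradicting irredundancy. □

We must therefore show that few subset sums can be in convex position. We will split the variables into blocks and repeatedly partition the partial sums of each block. Each round of partitioning will cost a set in convex position a constant factor in density.

Put $\ell=m\log(2m)$. The symbols $c_1,c_2,\dots$ denote positive absolute constants. The next lemma is a randomized form of the simplicial partitions of Matoušek [12], built from the cuttings of Clarkson [2]. We prove it because we need its dependence on $m$. For polytopes $P,P'$, write $P\preceq_wP'$ if $\max_{p\in P}w\cdot p\le\min_{p\in P'}w\cdot p$.

**Lemma 4** *Let $\nu$ be a probability measure on a finite set $U\subset\mathbb R^m$ that gives each hyperplane measure at most $1/10$. There is a random map $\sigma$, assigning to each $u\in U$ an $m$-dimensional simplex containing $u$, with the following properties.*

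1. *Every realization of $\sigma$ uses at most $2^{c_1\ell}$ simplices.*
2. *If $u,v\sim\nu$ and $\sigma$ are independent, then $\Pr[\sigma(u)\preceq_w\sigma(v)]\ge1/10$ for every $w\in\mathbb R^m$.*

*Proof* Fix an $m$-simplex $P\supset U$. For a unit vector $w_0$, choose an interval $[\theta^-,\theta^+]$ of positive length that contains no value $w_0\cdot u$ and has measure at least $0.45$ on each side. Let
$$P^-=P\cap\{w_0\cdot p\le\theta^-\},\qquad P^+=P\cap\{w_0\cdot p\ge\theta^+\}.$$
Then $P^-\preceq_wP^+$ for all $w$ near $w_0$. By compactness, finitely many such pairs serve all directions. Let $\mathcal H$ be the finite set of hyperplanes $w_0\cdot p=\theta^\pm$ that they use.

It suffices to find $\sigma$, with simplices inside $P$, such that each $h\in\mathcal H$ meets the interior of $\sigma(u)$ with probability at most $1/20$. Indeed, we then have $\sigma(u)\subseteq P^-$ and $\sigma(v)\subseteq P^+$ with probability at least $0.45^2-0.1>0.1$.

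A deterministic map matters here only through the pairs $(u,h)$ for which $h$ meets the interior of $\sigma(u)$, so the finite minimax theorem applies. It is therefore enough to do the following for each distribution $\pi$ on $\mathcal H$: triangulate $P$ by at most $2^{c_1\ell}$ simplices, each of whose interiors is met with $\pi$-probability at most $1/20$.

Consider the ranges $\{h\in\mathcal H:h\text{ strictly separates }p\text{ and }p'\}$. Any $s\ge m$ hyperplanes determine at most $(2es/m)^m$ sign vectors, so these ranges have VC-dimension $d=O(m)$. The $\epsilon$-net theorem [6] gives $O((d/\epsilon)\log(d/\epsilon))$ hyperplanes that meet every range of measure greater than $\epsilon$. Take $\epsilon=1/(20\binom{m+1}2)$.

Cut $P$ by these hyperplanes and take the barycentric subdivision. Including the facets of $P$, there are $s\le(2m)^{O(1)}$ hyperplanes. There are at most $(s+1)^m$ full-dimensional cells, and every face has at most $s$ facets. Hence the subdivision has at most $(s+1)^{2m}\le2^{c_1\ell}$ simplices.

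No hyperplane of the net strictly separates two vertices of a simplex, while any hyperplane meeting its interior does. Such hyperplanes therefore have measure at most $\binom{m+1}2\epsilon=1/20$. □

Fix $t=\lceil c_2\ell\rceil$, with $c_2$ large enough that $(2t(m+1)^2)^{m+1}\le2^{t/28}$ for all $m\ge1$. The next proof is a sample compression argument [11].

**Lemma 5** *Let $(\sigma_i,u_i,v_i)$, $i=1,\dots,a$, with $a\le t$, be independent triples as in Lemma 4, possibly for different measures. The probability that some $w$ has $\sigma_i(u_i)\not\preceq_w\sigma_i(v_i)$ for all $i$ is at most $2^{t/28-a/7}$.*

*Proof* Assume $a\ge1$. If such a $w$ exists, there are differences $d_i$ between a vertex of $\sigma_i(u_i)$ and a vertex of $\sigma_i(v_i)$ with $w\cdot d_i>0$. The point $w'$ of minimum norm in $\operatorname{conv}\{d_i\}$ also satisfies $w'\cdot d_i>0$ for all $i$.

By Carathéodory's theorem, $w'$ is the point of minimum norm in the convex hull of $m+1$ of these differences, with repetitions allowed. After numbering the vertices of every simplex, we can specify them by one of at most $(t(m+1)^2)^{m+1}$ lists of indices.

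Fix a list and condition on the triples that occur in it. This fixes $w'$. Each remaining triple has $\sigma_i(u_i)\preceq_{w'}\sigma_i(v_i)$ independently with probability at least $1/10$. The union bound gives
$$(t(m+1)^2)^{m+1}(9/10)^{a-m-1}\le2^{t/28-a/7}.\qquad\square$$

**Theorem 3** *Let $Z_1,\dots,Z_t$ be independent, finitely supported random vectors in $\mathbb R^m$ whose atoms have probability at most $2^{-\beta}$. If $S$ is in convex position and $\Pr[\sum_iZ_i\in S]=2^{-r}$, then $\beta\le c_3\ell(r+1)$.*

*Proof* Let $\mu_i$ be the law of $Z_i$, let $U_i$ be its support and put $\mu=\prod_i\mu_i$. Let $X\subseteq\prod_iU_i$ consist of the tuples with sum in $S$. By convex position, each $x\in X$ has a vector $w(x)\ne0$ such that

$$w(x)\cdot x_i>w(x)\cdot x_i'\quad\text{whenever }x'\in X\text{ differs from }x\text{ exactly in coordinate }i.\tag{4}$$

We use only (4), which survives small perturbations of the points. We may thus assume that no hyperplane contains more than $m$ points of any $U_i$.

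*Nested partitions.* For each $i$, start at level $0$ with the single cell $U_i$. Call a cell $F$ *live* if $\mu_i(F)\ge10m2^{-\beta}$. Lemma 4 then applies to $\mu_i(\cdot\mid F)$. To form the next level, split each live cell into the fibers of an independently drawn map from that lemma, and leave the other cells unchanged. Let $\omega$ denote all these random choices.

Draw $x\sim\mu(\cdot\mid X)$ independently of $\omega$. Let $F_i^j$ be the cell of level $j$ containing $x_i$, put $F^j=(F_i^j)_i$, and let $a_j$ be the number of live cells in $F^j$.

Each $U_i$ has at most $2^{c_1\ell j}$ cells of level $j$, and the law of $x$ is at most $2^r\mu$. Hence $F_i^j$ fails to be live with probability at most $10m2^{r+c_1\ell j-\beta}$. Consequently

$$\mathbb E\,a_j\ge t/2\qquad\text{if }0\le c_1\ell j\le\beta-r-\log(20m).\tag{5}$$

*The total cost.* Write $\mathrm D$ for relative entropy and $x_{-i}$ for the coordinates other than $i$. Regard $\mu_i(\cdot\mid F_i^j)$ as a distribution on the subcells of $F_i^j$, and put

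$$\delta_{ij}=\mathbb E\,\mathrm D\Big(\operatorname{law}(F_i^{j+1}\mid\omega,F_i^j,x_{-i})\ \Big\|\ \mu_i(\cdot\mid F_i^j)\Big).$$

The chain rule and data processing give, for each $i$,

$$\sum_j\delta_{ij}\le\mathbb E\,\mathrm D\big(\operatorname{law}(x_i\mid x_{-i})\,\|\,\mu_i\big)\le\mathrm D\big(\operatorname{law}(x)\,\|\,\mu\big)=r.\tag{6}$$

*The cost of one level.* Fix $j$. Given $(\omega,x)$, draw points $x_1',\dots,x_t'$ independently, with $x_i'$ drawn from the law of $x_i$ given $(\omega,F_i^j,x_{-i})$. Let $G_i$ be the cell of level $j+1$ containing $x_i'$.

Let $\mathsf P$ be the law of $(\omega,F^j,F^{j+1},G)$. Define a second law $\mathsf Q$ by keeping the law of $(\omega,F^j)$ and then drawing all $2t$ subcells independently from the respective measures $\mu_i(\cdot\mid F_i^j)$. We claim that

$$\mathrm D(\mathsf P\|\mathsf Q)\le2\sum_i\delta_{ij}.\tag{7}$$

To see this, apply the chain rule in the order $F_1^{j+1},\dots,F_t^{j+1},G_1,\dots,G_t$. The information preceding $F_i^{j+1}$ is a function of $(\omega,F_i^j,x_{-i})$. By convexity of relative entropy, its term is at most $\delta_{ij}$. The information preceding $G_i$ is a function of $(\omega,x,x'_1,\dots,x'_{i-1})$. Given the latter, $G_i$ has exactly the conditional law in the definition of $\delta_{ij}$, so its term is also at most $\delta_{ij}$. This proves (7).

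For each live $F_i^j$, the subcells $F_i^{j+1}$ and $G_i$ correspond to simplices $P_i$ and $P_i'$. Let $\mathcal E$ be the event that some $w$ has $P_i\not\preceq_wP_i'$ for all these $i$.

Under $\mathsf P$, this event always holds with $w=w(x)$. If $x_i'\ne x_i$, this follows from (4), because replacing $x_i$ by $x_i'$ gives a member of $X$. If $x_i'=x_i$, it follows because $P_i=P_i'$ is full-dimensional.

Now condition on $F^j$ and the random choices used to form levels $1,\dots,j$. These data have the same law under $\mathsf P$ and $\mathsf Q$. Given them, the maps that split the live cells $F_i^j$ are still independent and distributed as in Lemma 4. By Lemma 5, the conditional $\mathsf Q$-probability of $\mathcal E$ is at most $2^{t/28-a_j/7}$. Data processing gives
$$\mathrm D(\mathsf P\|\mathsf Q)\ge\mathbb E\,a_j/7-t/28.$$

Thus $2\sum_i\delta_{ij}\ge t/28$ for every $j$ in (5). Summing over these $j$ and using (6), we obtain
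$$2tr\ge\frac t{28}\cdot\frac{\beta-r-\log(20m)}{c_1\ell}.$$
Hence $\beta\le(56c_1\ell+1)r+\log(20m)\le c_3\ell(r+1)$. □

For bounded $r$, we obtain a stronger bound from Kane's argument on the average sensitivity of intersections of halfspaces [9], with the halfspaces grouped by sign pattern.

**Lemma 6** *Let $1\le m\le k$, let $C\in\mathbb R^{m\times k}$ have nonzero columns and let $K\subseteq\mathbb R^m$ be convex. At most $2^k\sqrt{2km\ln(ek/m)}$ edges of the cube leave $Y=\{x\in\{0,1\}^k:Cx\in K\}$.*

*Proof* Pass to the cube $\{-1,1\}^k$ and assume $Y\neq\emptyset$. Let $\Sigma$ be the set of sign vectors of $C^Tw$ without zero entries. Then $\Sigma=-\Sigma$ and $|\Sigma|\le(ek/m)^m$. Order $\Sigma$ arbitrarily. For $x\notin Y$, let $s(x)$ be the first member of $\Sigma$ arising from a $w$ with $w\cdot Cx>\max_{y\in Y}w\cdot Cy$.

Let $x'$ be the neighbor of $x\notin Y$ in direction $i$. If $s_i(x)x_i=-1$, then $w\cdot Cx'>w\cdot Cx$, so $x'\notin Y$ and $s(x')$ is no later than $s(x)$.

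Group the terms of $\sum_{x\notin Y}\sum_is_i(x)x_i$ by edges. An edge leaving $Y$ contributes $1$. An edge outside $Y$ contributes at least $0$, since two negative terms would imply $s(x)=s(x')$, in which case the terms cancel. The number of leaving edges is therefore at most
$$2^k\,\mathbb E\max_{s\in\Sigma}s\cdot x\le2^k\sqrt{2k\ln|\Sigma|},$$
by the maximal inequality for subgaussian variables, with $x$ uniform on the cube. □

**Theorem 4** *Suppose that the irredundant constraint (1) has a formulation with $k=\log n+r$ binary variables, $m$ linking constraints, and any number of other linear constraints and auxiliary continuous variables. Then*
$$k\le c_4(r+1)\,m^2\log^2(2m).\tag{8}$$
*If $m\le k$, then also $k\le32\cdot4^r\,m\ln(ek/m)$. In particular, $m=\Omega(\log n)$ when $r$ is bounded.*

*Proof* Let $X$ be the set of $n=2^{k-r}$ binary vectors from Lemma 3. Perturb $C$ so that it is injective on the whole cube and $CX$ remains in convex position.

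Divide the coordinates into $t$ blocks, each of size at least $\lfloor k/t\rfloor$. For uniform $x\in\{0,1\}^k$, the contributions of the blocks to $Cx$ satisfy Theorem 3 with $\beta=\lfloor k/t\rfloor$ and $S=CX$. This gives (8).

For the second bound, let $X'$ be the larger parity class of $X$. It is incident to $k|X'|\ge k2^{k-r-1}$ distinct edges. Both $K=\operatorname{conv}(CX')$ and $K\setminus CX'$ are convex, and each of these edges leaves the preimage of one of them. Lemma 6 gives
$$k2^{k-r-1}\le2^{k+1}\sqrt{2km\ln(ek/m)},$$
which is the stated inequality. For bounded $r$ it bounds $k/m$. □

The following example shows that the factor $m^2\log^2(2m)$ in (8) cannot be replaced by $o(m)$.

*Example 2* Consider SOS1 on $\Delta_1^J$ with $J=\{0,\dots,2^q-1\}^{m-1}$ and $m\ge2$. Encode $z\in J$ and an integer $0\le y<m4^q$ in binary, and enforce $y=\|z\|^2$ by purely binary constraints. The $m$ linking equations
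$$\sum_{j\in J}\lambda_j\,(j,\|j\|^2)=(z,y)$$
force $\sum_j\lambda_j\|j-z\|^2=0$, so they give a formulation. Here $r=2q+\lceil\log m\rceil$, and $k/(r+1)\to(m+1)/2$ as $q\to\infty$.

Theorem 3 also gives the improvement of [3, Theorem 1.9(2)] mentioned in Section 1.

**Corollary 3** *Let $Z$ be a sum of finitely many vectors of $\mathbb R^m$ with independent uniform signs, and let $\rho$ be its largest atom. If $S$ is in convex position, then $\Pr[Z\in S]\le2\rho^{\,c_5/(m\log2m)^2}$.*

*Proof* Put $\theta=2\rho^{1/t}$. If $\theta\ge1$, the claim is trivial for small $c_5$. Otherwise form consecutive blocks of vectors, closing a block when the largest atom of its sum is at most $\theta$. Adding one vector at most halves this atom, so every block, including an unfinished one, has an atom greater than $\theta/2$.

If fewer than $t$ blocks were closed, multiplying these atoms would give $\rho>(\theta/2)^t=\rho$. So at least $t$ blocks are closed. Put all later vectors in block $t$ and apply Theorem 3 with $\beta=\log(1/\rho)/t-1$. □

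## 5 Extension to Ground Set $\Delta^J$

We return to formulations of the form (2). On $\Delta^J$ all alternatives share the origin, so Theorem 2 rules out a constant number of extra constraints. Let
$$m_0(n)=\min\Big\{m:\binom m{\lfloor m/2\rfloor}\ge n\Big\}=\log n+\tfrac12\log\log n+O(1).$$

**Theorem 5** *Let $\Gamma=\Delta^J$. Every formulation (2) of the irredundant constraint (1) has $m\ge m_0(n)$. If it has $k$ binary variables and $n=2^k$, then $m\ge2k$.*

*Proof* The first claim is Theorem 2. For the second, call the set of $\lambda$ feasible with a given $x$ its *slice*. By convexity and irredundancy, a slice containing a point with support $S_i$ lies in $Q(S_i)$. There are only $n$ slices and they are closed. Hence the binary vectors can be listed as $x^1,\dots,x^n$ so that the slice of $x^i$ is $Q(S_i)$.

In particular $\lambda=0$ is always feasible, so $g_\rho(x)=b_\rho-C_\rho x$ is nonnegative on the cube. Its zero set is empty or a subcube.

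Let $x^i,x^l$ be adjacent and choose $j\in S_l\setminus S_i$. Lemma 2 with $v=0$ gives $\rho\in T_i$ with $A_\rho e^j>0$. This row is tight on all of $Q(S_i)$, so $g_\rho(x^i)=0$. On the other hand, $g_\rho(x^l)\ge A_\rho e^j>0$.

Thus each of the $k2^k$ directed edges of the cube leaves one of the $m$ zero sets. A subcube of codimension $c$ has $c2^{k-c}\le2^{k-1}$ leaving edges, so $m\ge2k$. □

The formulations of [16, Theorem 4] are therefore exactly optimal for their number of binary variables. However, $O(\log\log n)$ further binary variables remove almost half of their constraints for SOS1 and SOS2.

**Theorem 6** *On $\Delta^J$, SOS1 has a formulation with $m_0(n)-1$ binary variables and $m_0(n)$ extra constraints. SOS2 has a formulation in which both numbers are $\log n+O(\log\log n)$. In both cases the entries of $A$ and $C$ are $0$ or $\pm1$.*

*Proof* For SOS1, put $p=m_0(n)$ and $h=\lfloor p/2\rfloor$. Assign distinct $h$-subsets $G_j$ of $\{1,\dots,p\}$ to the indices and impose

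$$\sum_{j:\,l\in G_j}\lambda_j\le x_l\qquad(l=1,\dots,p),\tag{9}$$

where $x_p$ abbreviates $h-\sum_{l<p}x_l$. In a feasible solution the $x_l$ are nonnegative integers with sum $h$. So $\lambda_j>0$ forces their support to be $G_j$. Conversely, the indicator vector of $G_j$ admits all of $Q(\{j\})$.

For SOS2, put $p=m_0(n+1)$ and $h=\lfloor p/2\rfloor$. The revolving door order [13] lists all $h$-subsets so that consecutive ones differ by one exchange. Let $G_0,\dots,G_n$ be its first members. Impose (9), now with all $x_l$ binary, and $\sum_lx_l\le h+1$.

Call $j,j'$ *close* if $|G_j\cup G_{j'}|=h+1$. The constraints so far admit every $Q(S_i)$ and force distinct indices in the support of $\lambda$ to be close. Each index is close to at most $p^2/4$ others.

The sets $S_i$ with $i$ odd, completed by singletons, form a partition $\Pi_1$ of $J$. Those with $i$ even give $\Pi_2$. Let $q=\lceil2\log p\rceil$. Greedily color the blocks of each $\Pi_c$ with vectors in $\{0,1\}^q$ so that distinct blocks containing close indices get different colors. Let $\gamma^c(j)$ be the color of the block containing $j$.

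With binary variables $y_1,\dots,y_q,s_1$ and $s_2=1-s_1$, impose for all $c$ and $l$
$$\sum_{j:\,\gamma^c_l(j)=1}\lambda_j\le y_l+1-s_c,\qquad\sum_{j:\,\gamma^c_l(j)=0}\lambda_j\le2-y_l-s_c.$$
These inequalities are redundant if $s_c=0$. If $s_c=1$, they say that all indices in the support have color $y$. Being pairwise close, these indices then lie in one block of $\Pi_c$. Conversely, each $S_i$ is admitted by selecting its partition and its color.

The formulation has $p+q+1$ binary variables and $p+4q+1$ extra constraints. □

## 6 Conclusions

For SOS1 and SOS2 constraints whose variables sum to one, a logarithmic number of extra constraints is necessary when the number of binary variables is within an additive constant of its minimum. Multiplying the number of binary variables by $O(2^{\log^*n})$ reduces the number of extra constraints to two and four, respectively. When the variables sum to at most one and no continuous variables are added, additional binary variables save asymptotically a factor of two and no more.

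Two gaps remain. First, we do not know whether SOS2 on $\Delta_1^J$ has a formulation with a bounded number of extra constraints and $O(\log n)$ binary variables. A negative answer would imply a superlinear lower bound on Boolean circuits for squaring. Indeed, the equation $a+b+2c=2+d$ in binary variables expresses $c=\mathrm{NAND}(a,b)$, so such circuits can replace the recursion in Lemma 1.

Second, Theorem 4 and Example 2 place the best factor in (8) between $\Omega(m)$ and $O(m^2\log^2(2m))$. Example 2 uses many purely binary constraints. If these are counted as well, it is possible that $(1+\epsilon)\log n$ binary variables already force $\Omega(\log n)$ constraints for some fixed $\epsilon>0$.
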